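\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\dv}{div}

\title{\LARGE\textbf{The Least Number of Nondegenerate Undesired Equilibria in Cone-Constrained Attitude Control on $\SO$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many undesired equilibria are unavoidable when a fully actuated rigid body must avoid $m$ keep-out cones.
We consider smooth, time-invariant, possibly dynamic feedback whose equilibria are nondegenerate and whose solutions remain feasible and return to a common compact set.
For every arrangement of cones, the least number is $1-\chi$, where $\chi$ is the Euler characteristic of the feasible component containing the desired attitude.
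It is attained by an adaptive controller that is almost globally stabilizing under an unknown constant disturbance.
For cones on $k$ sensor axes, the worst case is exactly one plus the Tur\'an number: $1$ for one axis, $1+\lfloor m^2/4\rfloor$ for two, and $1+\binom m2$ for unrestricted axes.
For $k\ge2$ fixed axes and cones of common half-angle $\theta$ that are disjoint on each axis, the worst case has order $\min\{m^2,m^{4/3}\theta^{-1/3},\theta^{-3}\}$.
For unrestricted axes and a fixed common half-angle, it is $m^2/4+O(1)$ if $60^\circ<\theta<90^\circ$, and at least $m^2/3$ if $\theta<60^\circ$.
\end{abstract}

\section{Introduction}

The attitude of a rigid body lies on the special orthogonal group $\SO$, where no continuous time-invariant feedback is globally stabilizing~\cite{bhat}.
Smooth attitude control systems therefore have undesired equilibria.
These matter even when they are unstable, since a trajectory that passes near one of them can be delayed for an arbitrarily long time.

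Pointing constraints change the configuration space.
Kulumani and Lee~\cite{kl} treat them directly on $\SO$ by multiplying an attitude error function by a logarithmic barrier, and they add an adaptive law for unknown disturbances.
Each additional constraint contributes one more term to the barrier, so the design applies to any number of cones.
Its convergence guarantee is local.
This raises the question of how far the global behavior can be improved, and of how the unavoidable equilibria grow with the number of cones.

Later work has obtained stronger convergence results.
The reference governor of~\cite{nicotra} includes a term that destabilizes saddle points.
Almost global stabilization on spheres with separated obstacles is developed in~\cite{sawant1,sawant2}.
The sliding mode controller of~\cite{barman} is motivated in part by the additional critical points of the potential in~\cite{kl}, and it assumes one boresight and disjoint forbidden regions.
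Cones on different sensors, however, can overlap in $\SO$ even when their inertial directions are far apart.

Lower bounds come from topology.
Koditschek and Rimon~\cite{kr} use the Poincar\'e--Hopf theorem to show that a sphere world requires one saddle for each obstacle.
Related conditions for safety are given in~\cite{kk,desa}.
In the opposite direction, the Betti numbers of one cell in a three-dimensional arrangement of $m$ surfaces of bounded degree are $O(m^2)$~\cite{basu}.
These results do not decide whether pointing constraints can force more than linearly many equilibria.

This paper shows that they can, and it finds the exact worst case among the controllers defined in Section~\ref{sec:adm}.
With one sensor axis, a single undesired equilibrium suffices for any number of cones.
With two axes, $m$ cones can force $1+\lfloor m^2/4\rfloor$, and they never force more.
For every arrangement, the minimum is attained by an almost globally stabilizing adaptive controller.
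We also find the dependence on the half-angle in two regimes, one of which has a transition at $60^\circ$.

Several ingredients are borrowed.
The index argument is that of~\cite{kr}, and Mayer--Vietoris bounds for arrangements are used in~\cite{basu}.
The controller combines the divergence criterion of Rantzer~\cite{rantzer} (see~\cite{angeli} for cascades) with Gromov's construction of nonvanishing divergence-free fields~\cite{gromov,em}.
One upper bound is a spherical version of an incidence estimate in~\cite{fop}.
The examples with wide cones adapt the idea of nearly tangent families, used for balls in~\cite{ep}.

\section{Problem Formulation}

\subsection{Attitude Dynamics}

Let $R\in\SO$ be the attitude, $\Omega\in\R^3$ the body angular velocity, and $J$ the symmetric positive definite inertia matrix.
The motion satisfies
\begin{equation}\label{eq:dyn}
J\dot\Omega+\Omega\times J\Omega=u+\Delta,\qquad \dot R=R\hat\Omega,
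\end{equation}
where $\hat xy=x\times y$, the moment $u\in\R^3$ is unrestricted, and $\Delta\in\R^3$ is an unknown constant.
This is the model of~\cite{kl} with the disturbance matrix $W=I$ used in its simulations.
We identify the tangent vector $R\hat x$ with $x\in\R^3$.
Gradient, volume and divergence refer to the resulting bi-invariant metric.

\subsection{State Inequality Constraints}

An \emph{arrangement} consists of $m\ge1$ forbidden sets, called \emph{cones},
\[
O_i=\{R\in\SO\mid \angle(Rr_i,v_i)\le\theta_i\},\qquad 0<\theta_i\le\pi/2,
\]
and a desired attitude $R_d$ outside all of them.
Here $r_i\in\Sph^2$ is fixed in the body and $v_i\in\Sph^2$ is fixed in the inertial frame.
As with a logarithmic barrier, the boundary of a cone is forbidden.
Let $F$ be the component of $\SO\setminus\bigcup_iO_i$ that contains $R_d$, and let $\chi(F)$ be the alternating sum of its Betti numbers.
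No general position is assumed.

The line spanned by $r_i$ is the \emph{sensor axis} of $O_i$.
Since $(r_i,v_i)$ and $(-r_i,-v_i)$ define the same cone, we use the same vector $r_i$ for all cones on one axis.
We write
\[
\gamma_{ij}=\angle(r_i,r_j),\qquad \beta_{ij}=\angle(v_i,v_j).
\]

\subsection{Admissible Control Systems}\label{sec:adm}

Consider a smooth controller $u=u(R,\Omega,z)$, $\dot z=g(R,\Omega,z)$ on $\X=F\times\R^3\times\R^p$, where $p\ge0$.
For a given $\Delta$, it is \emph{admissible} if the following conditions hold.
\begin{itemize}
\item[(A1)] Every solution exists in $\X$ for all $t\ge0$, and some compact subset of $\X$ is visited by every solution.
\item[(A2)] There is an asymptotically stable equilibrium $(R_d,0,z_d)$.
\item[(A3)] The linearization at every equilibrium is nonsingular.
\end{itemize}
All equilibria other than the one in (A2) are called \emph{undesired}.
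For example, the nonadaptive controller of~\cite{kl} is admissible for $\Delta=0$ whenever its potential has finitely many critical points, all nondegenerate.
The objective is to find $N$, the least number of undesired equilibria of an admissible controller.

\section{Undesired Equilibria on $\SO$ with Inequality Constraints}

We first determine $N$ for a given arrangement, and then maximize it over arrangements.
The lower bound adapts the classical index argument to dynamic feedback on the open set $F$.

\begin{prop}[Index Bound]\label{p:index}
Every arrangement has the following properties.
\begin{enumerate}
\item[(i)] $\chi(F)\le1$.
\item[(ii)] Every admissible controller has at least $1-\chi(F)$ undesired equilibria.
\item[(iii)] Suppose that $p=0$ and only (A1) and (A2) are assumed. After almost every sufficiently small change of $\Delta$, there are at least $1-\chi(F)$ equilibria outside a fixed neighborhood of $(R_d,0)$.
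\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:index}.\end{proof}

By (iii), a static controller cannot robustly evade the bound by merging its equilibria into degenerate ones.

\subsection{Adaptive Control with the Fewest Equilibria}

A potential function is also subject to the Morse inequalities, which may require many more than $1-\chi(F)$ undesired critical points.
We therefore replace its gradient by a more general vector field.

\begin{prop}[Optimal Adaptive Control]\label{p:control}
For every arrangement there is a smooth map $X:F\to\R^3$ with the following property.
For any $k_\Omega,k_\Delta>0$, define $e=\Omega-X(R)$ and
\begin{equation}\label{eq:control}
u=\Omega\times J\Omega+J\dot X-k_\Omega e-\bar\Delta,\qquad \dot{\bar\Delta}=k_\Delta e,
\end{equation}
where $\dot X$ is the derivative of $X$ along $R\hat\Omega$.
For every $\Delta$, this controller is admissible and has exactly $1-\chi(F)$ undesired equilibria, all hyperbolic saddles.
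The state $(R,\Omega,\bar\Delta)$ converges to $(R_d,0,\Delta)$ from almost every initial condition in $F\times\R^3\times\R^3$.
Consequently,
\begin{equation}\label{eq:N}
N=1-\chi(F).
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{a:control}.\end{proof}

Thus almost global convergence costs no additional equilibria.
The proposition asserts the existence of $X$ and does not give it in closed form.
Solutions in the exceptional set of measure zero remain feasible, but they need not converge to an equilibrium.

\subsection{Dependence on the Number of Sensors}

Let $T(m,k)$ be the Tur\'an number, that is, the maximum of $\sum_{a<b}m_am_b$ over nonnegative integers with $m_1+\dots+m_k=m$.
In particular,
\[
T(m,1)=0,\quad T(m,2)=\lfloor m^2/4\rfloor,\quad T(m,3)=\lfloor m^2/3\rfloor,\quad T(m,m)=\tbinom m2 .
\]

\begin{prop}[Exact Worst Case]\label{p:turan}
Consider $m$ cones on at most $k$ sensor axes.
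Let $E$ be the number of pairs of cones on different axes that satisfy $|\beta_{ij}-\gamma_{ij}|\le\theta_i+\theta_j$. Then
\begin{equation}\label{eq:turan}
N\le1+E\le1+T(m,k).
\end{equation}
For any $m$, any $k$ distinct coplanar axes, and every sufficiently small common half-angle, some arrangement has $N=1+T(m,k)$.
Its feasible set is connected, and the equality persists under small changes of the $v_i$ and $\theta_i$.
\end{prop}
\begin{proof}See Appendix~\ref{a:turan}.\end{proof}

Any two axes are coplanar.
Hence every body with two nonparallel sensors can be forced to have $1+\lfloor m^2/4\rfloor$ undesired equilibria, by constraints that remove an arbitrarily small part of $\SO$.

\subsection{Dependence on the Half-Angle}

The cones used for Proposition~\ref{p:turan} become narrower as $m$ grows.
The next result quantifies this tradeoff when each sensor, considered alone, has disjoint obstacles.

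\begin{prop}[Fixed Sensors]\label{p:sensors}
Fix $k\ge2$ distinct sensor axes.
Let $N(m,\theta)$ be the maximum of $N$ over arrangements of at most $m$ cones of half-angle $\theta$ on these axes, such that cones on the same axis are disjoint.
There are constants $c,C>0$, depending only on the axes, such that
\[
c\le\frac{N(m,\theta)}{\min\{m^2,\;m^{4/3}\theta^{-1/3},\;\theta^{-3}\}}\le C
\qquad\text{for all } m\ge1,\ 0<\theta\le\pi/2 .
\]
\end{prop}
\begin{proof}See Appendix~\ref{a:sensors}.\end{proof}

If the axes and overlaps are unrestricted, wide cones also produce quadratic growth.
Let $\theta_*=\frac12\arccos(-\frac13)\approx54.7^\circ$.

\begin{prop}[Fixed Half-Angle]\label{p:angle}
Fix $0<\theta<\pi/2$, and let $N_\theta(m)$ be the maximum of $N$ over all arrangements of $m$ cones of half-angle $\theta$.
As $m\to\infty$, with constants depending on $\theta$,
\begin{enumerate}
\item[(i)] $N_\theta(m)=m^2/4+O(1)$ if $\pi/3<\theta<\pi/2$;
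\item[(ii)] $N_\theta(m)=m^2/3+O(1)$ if $\theta_*<\theta<\pi/3$;
\item[(iii)] $m^2/3\le N_\theta(m)\le5m^2/11+O(1)$ if $0<\theta\le\theta_*$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:angle}.\end{proof}

The leading coefficient therefore jumps at $60^\circ$.
We do not determine it at $\theta=60^\circ$ or in case (iii).

\section{Numerical Examples}

The following counts are exact and involve no simulation.

The first example of~\cite{kl} has one sensor and four disjoint cones, with half-angles $40^\circ,40^\circ,40^\circ,20^\circ$.
Here $F$ is the product of a circle and a sphere with four holes, so its Betti numbers are $1,4,3$.
By the Morse inequalities, any barrier potential with nondegenerate critical points has at least seven undesired ones.
Since $\chi(F)=0$, the controller~\eqref{eq:control} has one undesired equilibrium.
For $m$ disjoint cones on one axis, the corresponding numbers are $2m-1$ and $1$.

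Next, take $\theta=12^\circ$, as in the experiment of~\cite{kl}, and two orthogonal sensors.
For each $\phi\in\{\pm12.5^\circ,\pm37.5^\circ\}$, impose the two cones
\[
r=e_1,\ \ v=[\cos\phi,0,\sin\phi]^T,\qquad\qquad r=e_2,\ \ v=[0,\cos\phi,\sin\phi]^T .
\]
Directions on the same axis are at least $25^\circ>2\theta$ apart.
Every pair on different axes has $|\beta_{ij}-\gamma_{ij}|\le\arcsin(\sin^237.5^\circ)<22^\circ<2\theta$.
Lemmas~\ref{l:pair} and~\ref{l:exact} below give $N=17$.
Every admissible controller therefore has at least seventeen undesired equilibria, which is the worst case for eight cones on two axes.

\section{Conclusions}

We have determined the least number of undesired equilibria of an admissible attitude controller for every arrangement of keep-out cones, and shown that it is compatible with almost global adaptive stabilization.
The worst case for $m$ cones on $k$ sensor axes is $1+T(m,k)$.
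The growth is caused by pairs of cones on different sensors that forbid a common attitude, and no admissible choice of barrier, gains or controller dynamics removes it.
A closed-form optimal controller and the exact coefficient in Proposition~\ref{p:angle}(iii) remain open.

\appendix
\section{Appendix}

\subsection{Topological Preliminaries}

Homology has rational coefficients unless stated otherwise, and $b_j$ denotes a Betti number.
A set is \emph{acyclic} if it has the homology of a point.
The compact sets below are semialgebraic, so they can be triangulated simultaneously and the Mayer--Vietoris sequence applies.
Each cone is a solid torus.

Since $\SO$ is an orientable rational homology sphere, Alexander duality~\cite{spanier} gives $\tilde b_j(K^c)=\tilde b_{2-j}(K)$ for the reduced Betti numbers of a nonempty proper compact semialgebraic set $K$ and its complement.
Since $F$ is connected, it follows that
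\begin{equation}\label{eq:chi}
\chi(F)=\chi(F^c)=\sum_K\bigl(1-b_1(K)\bigr),
\end{equation}
where $K$ ranges over the components of $F^c$.

\begin{lem}\label{l:pair}
The set $O_i\cap O_j$ is nonempty if and only if $|\beta_{ij}-\gamma_{ij}|\le\theta_i+\theta_j$, and it is then connected.
If, in addition,
\begin{equation}\label{eq:acyclic}
\theta_i+\theta_j<\min\{\beta_{ij}+\gamma_{ij},\,2\pi-\beta_{ij}-\gamma_{ij}\},
\end{equation}
then it is acyclic.
\end{lem}
\begin{proof}
Write $\beta=\beta_{ij}$ and $\gamma=\gamma_{ij}$.
On $O_i\cap O_j$, consider the successive maps $R\mapsto x=Rr_i$ and $x\mapsto t=\angle(x,v_j)$, each onto its image.

For fixed $x$, the vector $Rr_j$ runs once through the circle of radius $\gamma$ about $x$, or is constant if $\gamma\in\{0,\pi\}$.
This circle meets the cap of radius $\theta_j$ about $v_j$ exactly when $|t-\gamma|\le\theta_j$.
For such a $t$, the fiber of the second map is the intersection of the circle of radius $t$ about $v_j$ with the cap of radius $\theta_i$ about $v_i$.
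It is nonempty exactly when $|t-\beta|\le\theta_i$.
The final image is therefore the interval
\[
[0,\pi]\cap[\gamma-\theta_j,\gamma+\theta_j]\cap[\beta-\theta_i,\beta+\theta_i].
\]
A circle meets a cap in a connected set, so both maps have connected fibers.
By compactness, this proves the first statement.

A fiber of the first map is a full circle only if $\min\{t+\gamma,2\pi-t-\gamma\}\le\theta_j$.
A fiber of the second is a full circle only if $\min\{t+\beta,2\pi-t-\beta\}\le\theta_i$.
Both contradict~\eqref{eq:acyclic}, so all fibers are then arcs or points.
By the Vietoris--Begle theorem~\cite{spanier}, a continuous surjection of compact polyhedra with such fibers induces an isomorphism in cohomology.
\end{proof}

\begin{lem}\label{l:upper}
Let $Y_1,\dots,Y_q\subset F^c$ be compact connected semialgebraic sets with $b_1(Y_l)\le1$.
If they cover $\partial F$ and each meets $\partial F$, then
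\[
-\chi(F)\le\sum_{l<l'}b_0(Y_l\cap Y_{l'}).
\]
\end{lem}
\begin{proof}
Let $K$ be a component of $F^c$.
Every component of $F^c$ meets $\overline F$, so $K^c$ is connected.
Since $b_1(\SO)=0$, the Mayer--Vietoris sequence of $K$ and $\overline{K^c}$ shows that $\partial K=K\cap\partial F$ is connected.

Let $Z$ be the union of the $Y_l$ contained in $K$.
These sets cover $\partial K$ and each meets it, so $Z$ is connected.
Moreover, $K^c$ is a component of $Z^c$, because its boundary lies in $Z$.
Duality gives
\[
b_1(K)=b_1(K^c)\le b_1(Z^c)=b_1(Z).
\]
Build $Z$ one set at a time, keeping the partial union $A$ connected.
At each step,
\[
b_1(A\cup Y_l)\le b_1(A)+b_1(Y_l)+b_0(A\cap Y_l)-1\le b_1(A)+b_0(A\cap Y_l).
\]
Hence $b_1(Z)-1$ is at most the sum of $b_0(Y_l\cap Y_{l'})$ over the pairs contained in $K$.
Summing over $K$ and using~\eqref{eq:chi} proves the claim.
\end{proof}

\begin{lem}\label{l:exact}
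Suppose that $\bigcup_iO_i=Y_1\cup\dots\cup Y_q$, where each $Y_l$ is compact and semialgebraic with the homology of a circle, and no three $Y_l$ meet.
Suppose that their pairwise intersections have $n$ components in total, all acyclic.
Then the feasible set is nonempty and connected, and its Euler characteristic is $-n$.
\end{lem}
\begin{proof}
Each $Y_l$ meets the union of its predecessors in a disjoint union of acyclic sets.
Induction with the Mayer--Vietoris sequence shows that the full union has $b_2=b_3=0$ and Euler characteristic $-n$.
It is therefore a proper subset of $\SO$, and duality gives the result.
\end{proof}

When Lemma~\ref{l:exact} applies, any feasible attitude may serve as $R_d$.

\begin{lem}\label{l:cluster}
For each $\theta$ there is $\eta_0>0$ with the following property.
For any $r,v\in\Sph^2$, a nonempty finite union of cones of half-angle $\theta$ with $\angle(r_i,r)+\angle(v_i,v)\le\eta_0$ has the homotopy type of a circle.
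\end{lem}
\begin{proof}
The function $f(R)=\angle(Rr,v)$ is smooth and has no critical point on the shell $\theta/2\le f\le3\theta/2$.
The functions $f_i(R)=\angle(Rr_i,v_i)$ satisfy $|f_i-f|\le\eta_0$.
For small $\eta_0$, they increase strictly along the gradient lines of $f$ in the shell.
By symmetry, $\eta_0$ can be chosen independently of $(r,v)$.
Each cone then consists of the solid torus $\{f\le\theta/2\}$ and an initial segment of every gradient line.
The union retracts onto this torus along those lines.
\end{proof}

\subsection{Proof of Proposition~\ref{p:index}}\label{a:index}

If $F^c$ is connected, (i) follows from~\eqref{eq:chi}.
Otherwise, each component $K$ of $F^c$ contains some cone $O_i$ and misses another cone $O_j$.
The circle $\{Rr_i=v_i\}$ is nonzero in $H_1(\SO;\mathbb Z)$.
It is therefore nonzero in the group $H_1(O_j^c;\mathbb Z)\cong\mathbb Z$ of the open solid torus $O_j^c$, and so it has infinite order in $H_1(K;\mathbb Z)$.
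Thus $b_1(K)\ge1$ for every $K$, and $\chi(F)\le0$.

For (ii), let $f$ be the closed-loop field and $\varphi_t$ its flow.
Let $D$ be a compact neighborhood of the set in (A1).
Every point of $D$ is mapped into the interior of $D$ at some time $t\ge1$.
By compactness, these times can be bounded by a common $\tau$.
The set $D'=\varphi_{[0,\tau]}(D)$ is then compact and forward invariant, and it absorbs every compact subset of $\X$.
Hence $\bigcap_{t\ge0}\varphi_t(D')$ is a compact, invariant, globally asymptotically stable set.

The converse Lyapunov theorem~\cite{wilson,fathi} provides a smooth proper function $V:\X\to[0,\infty)$ that vanishes exactly on this set and satisfies $\dot V<0$ elsewhere.
The compact manifold $S=\{V\le1\}$ contains all equilibria.
It is a deformation retract of $\X$ along the flow, and $-f$ points outward on its boundary.
The Poincar\'e--Hopf theorem~\cite{milnor} yields
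\begin{equation}\label{eq:ph}
\sum_{f(x)=0}\operatorname{sign}\det(-Df(x))=\chi(S)=\chi(F).
\end{equation}
The desired equilibrium has no positive eigenvalue, so it contributes $+1$.
The others contribute $\chi(F)-1$ in total, which proves (ii).

For (iii), also take a small Lyapunov sublevel set $S_0\subset\operatorname{int}S$ about $(R_d,0)$.
The field remains inward on $\partial S$ and $\partial S_0$ for all $\Delta'$ near $\Delta$.
Its equilibria are given by $\Omega=0$ and $u(R,0)=-\Delta'$.
They are nondegenerate when $-\Delta'$ is a regular value of $u(\cdot,0)$, which holds almost everywhere by Sard's theorem.
Applying Poincar\'e--Hopf to $S$ and $S_0$ and subtracting gives the claim.\qed

\subsection{Proof of Proposition~\ref{p:control}}\label{a:control}

We use the relative form of Gromov's theorem on ample relations~\cite{gromov}, \cite[Chapter~18]{em}.
Let $\mathcal R$ be an open set of $1$-jets of sections of a vector bundle over a compact manifold $Q$.
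A \emph{principal subspace} is obtained from a jet by adding $\xi\otimes\zeta$ to its derivative, with the covector $\xi\ne0$ fixed and $\zeta$ ranging over the fiber.
Suppose that each component of the intersection of $\mathcal R$ with a principal subspace has that whole subspace as its convex hull.
Suppose also that some continuous section of the jet bundle takes values in $\mathcal R$ and agrees near $\partial Q$ with the jet of a smooth section $\sigma_0$.
Then there is a smooth section $\sigma$, equal to $\sigma_0$ near $\partial Q$, whose jet lies in $\mathcal R$ everywhere.

\emph{Step 1: a compact core.}
Define the barrier
\[
P(R)=-\sum_i\ln(\cos\theta_i-v_i^TRr_i).
\]
It is proper and bounded below on $F$.
Since $e^{-P}$ is a polynomial, $P$ has finitely many critical values.
Choose $L$ larger than these values and than $P(R_d)$.
Then $M=\{R\in F\mid P\le L\}$ is a compact manifold with boundary and a deformation retract of $F$.
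In particular, it is connected.

\emph{Step 2: prescribed zeros.}
Put $n=1-\chi(F)\ge0$.
Choose disjoint closed balls $B_0,\dots,B_n\subset\operatorname{int}M$, each centered at the origin of volume-preserving coordinates $x$, with $B_0$ centered at $R_d$.
Let $Q=M\setminus\bigcup_j\operatorname{int}B_j$, which is connected.
Define
\[
Y=\begin{cases}
-\bigl(1+e^{-\kappa(P-L)}\bigr)\nabla P&\text{near }\{P\ge L\},\\
-\mu e^{-\kappa\|x\|^2}x&\text{near }B_0,\\
\operatorname{diag}(3,-1,-1)\,x&\text{near }B_j,\ j\ge1 .
\end{cases}
\]
Its divergence is $\kappa\|\nabla P\|^2-2\dv\nabla P$ on $\partial M$, it is $\mu e^{-\kappa\|x\|^2}(2\kappa\|x\|^2-3)$ on $\partial B_0$, and it is $1$ on the other balls.
Fix $\kappa>0$ so large that all three are positive for $\mu>0$.
The flux out of $Q$ through $\partial B_0$ is a positive multiple of $\mu$.
Fix $\mu$ so large that the total flux out of $Q$ is positive.

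The field $-Y$ points outward on $\partial M$, and the indices of its prescribed zeros sum to $1-n=\chi(M)$.
By Poincar\'e--Hopf, the map $Y/\|Y\|:\partial Q\to\Sph^2$ has degree zero.
Hopf's extension theorem~\cite{gp} states that a degree-zero map from the boundary of a compact connected oriented $3$-manifold to $\Sph^2$ extends over the manifold.
We may thus extend $Y$ smoothly over $Q$ without zeros.

\emph{Step 3: positive divergence.}
We have $\dv Y>0$ near $\partial Q$ and $\int_Q\dv Y>0$.
Choose a smooth $h>0$ on $Q$ that equals $\dv Y$ near $\partial Q$ and has the same integral.
A compactly supported top-degree form with zero integral on a connected oriented manifold has a compactly supported primitive.
Hence there is a field $Z$, zero near $\partial Q$, with $\dv(Y+Z)=h$.

The field $Y+Z$ may have new zeros.
To remove them, consider the following open condition on the jet of a $1$-form $\sigma$ on $Q$:
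\[
\iota_{Y+Z}\vol+d\sigma\ne0 .
\]
Along a principal subspace, $d\sigma$ changes by $\xi\wedge\zeta$.
The map $\zeta\mapsto\xi\wedge\zeta$ has rank two, so the excluded subset of this three-dimensional subspace is empty or a line.
Its complement is connected and has full convex hull.
Take the jet field with value zero and skew-symmetric derivative whose formal exterior derivative is $-\iota_Z\vol$.
It satisfies the condition because $Y\ne0$, and it is the jet of the zero form near $\partial Q$.

Gromov's theorem gives a solution $\sigma$ that vanishes near $\partial Q$.
Define $X$ by $\iota_X\vol=\iota_{Y+Z}\vol+d\sigma$ on $Q$, and by $X=Y$ elsewhere.
Its only zeros are the centers of the balls.
Since $d(d\sigma)=0$, we have $\dv X=h$ on $Q$.
Therefore, for some $h_0>0$,
\begin{equation}\label{eq:div}
\dv X\ge h_0\quad\text{on }M\setminus\operatorname{int}B_0 .
\end{equation}

\emph{Step 4: admissibility.}
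With $e_\Delta=\Delta-\bar\Delta$, equations~\eqref{eq:dyn} and~\eqref{eq:control} become
\[
\dot R=R\,(X(R)+e)^\wedge,\qquad J\dot e=-k_\Omega e+e_\Delta,\qquad \dot e_\Delta=-k_\Delta e .
\]
The last two equations are linear and independent of $R$.
Diagonalizing $J$ shows that they are exponentially stable.
Wherever $P\ge L$,
\[
\dot P\le-\|\nabla P\|^2+\|\nabla P\|\|e\|\le\tfrac14\|e\|^2 .
\]
Thus $P$ is bounded along each solution, say by $L'$, and the solution remains in $\X$ for all time.
On the compact set $\{L\le P\le L'\}$, the norm $\|\nabla P\|$ has a positive lower bound.
Since $e\to0$, the attitude eventually enters $M$ and stays there.
This proves (A1).

The equilibria are given by $e=e_\Delta=0$ and $X(R)=0$, and their linearizations are block triangular.
The one at $R_d$ is exponentially stable, and the other $n$ are hyperbolic saddles.

\emph{Step 5: almost global convergence.}
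Fix $e(0)$ and $e_\Delta(0)$, and hence the function $e(t)$.
Let $\psi_t$ be the flow of $X+e(t)$ on $F$, starting at time zero.
In $B_0$ we have $\frac{d}{dt}\|x\|\le-c\|x\|+C\|e\|$ for positive constants $c,C$.
A solution that lies in $B_0$ at a sufficiently late time therefore converges to $R_d$.
Every other initial attitude belongs, for some integer $\tau$, to the closed set
\[
S_\tau=\{R\in F\mid\psi_t(R)\in M\setminus\operatorname{int}B_0\ \text{ for all }t\ge\tau\}.
\]
At each time, the left-invariant field $e(t)$ has zero divergence.
Liouville's formula and~\eqref{eq:div} give
\[
\vol(M)\ge\vol(\psi_tS_\tau)\ge \exp\bigl(h_0(t-\tau)\bigr)\vol(\psi_\tau S_\tau)\qquad(t\ge\tau).
\]
Hence $\psi_\tau S_\tau$ has measure zero.
So does $S_\tau$, since $\psi_\tau$ is a diffeomorphism onto its image.
Fubini's theorem in the coordinates $(R,e,e_\Delta)$ proves almost global convergence.
Together with Proposition~\ref{p:index}, the count in Step~4 gives~\eqref{eq:N}.\qed

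\subsection{Proof of Proposition~\ref{p:turan}}\label{a:turan}

\emph{Upper bound.}
Discard the cones that miss $\partial F$.
This does not change $F$ or increase $E$.
For each remaining axis $a$, with vector $r_a$, let $G_a$ be the union of its cones.
Remove the corresponding caps from $\Sph^2$, and let $U_a$ be the component of the remainder that contains $R_dr_a$.
Define
\[
H_a=\{R\mid Rr_a\notin U_a\}\supset G_a .
\]
The set $H_a$ misses $F$.
The set $H_a\setminus G_a$ is open, so it also misses $\overline F$.

Since $U_a$ is connected, duality in $\Sph^2$ gives $b_1(\Sph^2\setminus U_a)=0$.
The circle bundle $R\mapsto Rr_a$ is trivial over every proper subset of $\Sph^2$.
Each component of $H_a$ therefore has $b_1=1$.
It also contains a cone, and so meets $\partial F$.
Applying Lemma~\ref{l:upper} to these components gives
\[
N-1\le\sum_{a<b}b_0(H_a\cap H_b).
\]

Let $D$ be a component of $H_a\cap H_b$.
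A boundary point of $D$ cannot be interior to both $H_a$ and $H_b$.
It therefore lies in a cone on one of these axes, say a cone $O_i$ on axis $a$.
Suppose that $D\cap O_i$ misses $G_b$.
Then it lies in the open set $H_b\setminus G_b$, so it is both open and closed in the solid torus $O_i$.
This implies $O_i\subset H_b\setminus G_b$, which is impossible because $O_i$ meets $\partial F$.

Thus $D$ meets $O_i\cap O_j$ for some cone $O_j$ on axis $b$.
By Lemma~\ref{l:pair}, this intersection is connected, so it lies in $D$, and the pair is counted by $E$.
Distinct components correspond to distinct pairs.
Hence $N-1\le E$, and $E\le T(m,k)$ by definition.

\emph{Equality.}
Let the axes be orthogonal to $e_3$, and distribute the cones among them so that $T(m,k)$ pairs are on different axes.
Any three vectors $r_i,r_j,r_l$ on different axes satisfy a nontrivial relation $c_ir_i+c_jr_j+c_lr_l=0$.
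Choose distinct numbers $s_1,\dots,s_m$ such that $c_is_i+c_js_j+c_ls_l\ne0$ for each such triple.
This excludes only finitely many hyperplanes in $\R^m$.
For small $\epsilon>0$, set
\[
v_i=\cos(\epsilon s_i)\,r_i+\sin(\epsilon s_i)\,e_3,\qquad\theta_i=\epsilon^{3/2}.
\]
Cones on the same axis are disjoint, since $\beta_{ij}=\epsilon|s_i-s_j|>2\epsilon^{3/2}$.
For cones on different axes, $v_i^Tv_j=r_i^Tr_j+O(\epsilon^2)$, so $|\beta_{ij}-\gamma_{ij}|=O(\epsilon^2)<2\epsilon^{3/2}$.
Condition~\eqref{eq:acyclic} also holds, so their intersection is nonempty and acyclic.

If $R\in O_i$, then $e_3^TRr_i=\epsilon s_i+O(\epsilon^{3/2})$.
An attitude in three cones would therefore satisfy
\[
0=e_3^TR(c_ir_i+c_jr_j+c_lr_l)=\epsilon(c_is_i+c_js_j+c_ls_l)+O(\epsilon^{3/2}),
\]
which fails for small $\epsilon$.
Lemma~\ref{l:exact} shows that the feasible set is connected and that $N=1+T(m,k)$.
The strict inequalities and empty intersections used here persist under small perturbations.\qed

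\subsection{Proof of Proposition~\ref{p:sensors}}\label{a:sensors}

All constants in this proof depend only on the axes.
Disjointness limits the number of cones to $O(\theta^{-2})$, and a single cone gives $N=1$.
We may therefore assume that $\theta$ is small and $m$ is large.

\emph{Upper bound.}
By~\eqref{eq:turan} and the limit on the number of cones, it suffices to show that $E=O(m^{4/3}\theta^{-1/3})$.
Fix two axes at angle $\gamma\in(0,\pi)$, and let $V,W\subset\Sph^2$ be their forbidden directions.
Each of these sets is $2\theta$-separated.
Call $v\in V$ and $w\in W$ \emph{incident} if $|\angle(v,w)-\gamma|\le2\theta$.
Splitting $V$ into a bounded number of parts, we may assume that its diameter is less than a small constant.
We use two observations.

First, the points incident to a given point lie within $2\theta$ of a circle.
By separation, any ball of radius $\delta$ contains $O(1+\delta/\theta)$ of them.

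Second, let $v,v'\in V$ be at distance $\delta>0$.
On the circle of radius $\gamma$ about $v$, with a suitable angular coordinate $\psi$,
\[
(v-v')^Tw=\cos\gamma\,(1-\cos\delta)-\sin\gamma\sin\delta\cos\psi .
\]
Since $\delta$ is small, the constant term is at most half the amplitude in absolute value.
The set where this expression is $O(\theta)$ is thus covered by two arcs of length $O(\theta/\delta)$.
A point incident to both $v$ and $v'$ lies within $2\theta$ of these arcs.
There are therefore $O(1/\delta)$ such points.

Let $I$ be the number of incidences, and put $d=I/m$.
If $d$ is below a suitable constant, then $I=O(m)$ and we are done.
Otherwise, the points $w$ with $n_w\ge d/2$ incidences account for at least $I/2$ incidences.
By the first observation, each has at least $n_w^2/2$ ordered pairs of incident points at distance at least $c\,d\theta$, for a small constant $c$.
This gives at least $dI/8$ triples $(v,v',w)$.
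By the second observation, there are $O(m^2/(d\theta))$ such triples.
Hence $I^3=O(m^4/\theta)$.

\emph{Lower bound.}
We use only two axes, at angle $\gamma$.
Points with longitudes $\lambda,\lambda'$ and latitudes $\phi,\phi'$ satisfy
\[
\cos\angle=\cos\phi\cos\phi'\cos(\lambda'-\lambda)+\sin\phi\sin\phi'.
\]
If $|\phi|,|\phi'|\le\ell$, with $\ell$ small and $\lambda'-\lambda$ near $\gamma$, it follows that $|\angle-(\lambda'-\lambda)|\le C_0\ell^2$.
For a small constant $c_0$, define
\[
a=\bigl\lfloor c_0\min\{m,(m/\theta)^{1/3},1/\theta\}\bigr\rfloor\ge1,\qquad b=\lceil3C_0a^2\theta\rceil .
\]
In longitude and latitude, take
\[
V=\{(3\theta j,\,3\theta i)\mid1\le i\le a,\ |j|\le b\},\qquad
W=\{(\gamma+3\theta j,\,3\theta i)\mid1\le i\le a,\ |j|\le2b\}.
\]
For small $c_0$, there are at most $8ab\le m$ points in total, and the points of each set are more than $2\theta$ apart.
With $\ell=3a\theta$, we also have $C_0\ell^2\le3b\theta$.

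Fix $v\in V$ with index $j$, and fix one latitude of $W$.
On this latitude, the distance from $v$ is at most $\gamma$ at index $j-b$ and at least $\gamma$ at index $j+b$.
It changes by at most $3\theta$ at each step, so some point is incident to $v$.
Hence $E\ge a^2b\ge\max\{a^2,3C_0a^4\theta\}$.
In the three cases of the minimum defining $a$, this is at least a constant times $m^2$, $m^{4/3}\theta^{-1/3}$ and $\theta^{-3}$, respectively.
No three cones meet, and~\eqref{eq:acyclic} holds for pairs on different axes because $\theta$ is small.
Lemma~\ref{l:exact} gives $N=1+E$.\qed

\subsection{Proof of Proposition~\ref{p:angle}}\label{a:angle}

\emph{Two families, for $\theta<\pi/2$.}
Choose $0<\gamma<\pi-2\theta$.
The first family has $\lfloor m/2\rfloor$ cones $(e_3,v_i)$, where the $v_i$ are distinct points of colatitude $\gamma+2\theta$.
The second has $\lceil m/2\rceil$ cones $(r_j,e_3)$, where the $r_j$ are distinct points of colatitude $\gamma$.
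Within each family, take the points close enough for Lemma~\ref{l:cluster}.

If $R\in O_i\cap O_j$, equality in the triangle inequality forces $e_3,Rr_j,Re_3,v_i$ to lie in this order on a meridian, with gaps $\theta,\gamma,\theta$.
Thus the intersection is a single attitude.
These attitudes are distinct, because $Re_3$ has the longitude of $v_i$ and $R^Te_3$ has the longitude of $r_j$.
Lemma~\ref{l:exact}, applied to the unions of the two families, gives $N=1+\lfloor m^2/4\rfloor$.

\emph{Three families, for $\theta<\pi/3$.}
For $0<x<2\pi/3$, let $w_1(x),w_2(x),w_3(x)$ be the vertices of the equilateral triangle of side $x$ centered at the north pole, with $w_a$ at longitude $2\pi a/3$.
Their colatitude $\phi<\pi/2$ satisfies $\sin^2\phi=\frac23(1-\cos x)$.
For $a\ne b$, the distance $\ell(x,y)=\angle(w_a(x),w_b(y))$ is therefore given by
\[
3\cos\ell=\sqrt{(1+2\cos x)(1+2\cos y)}-\sqrt{(1-\cos x)(1-\cos y)} .
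\]
The function $\ell$ is symmetric, and $\ell(x,x)=x$.
Differentiating in $x$ and $y$ gives $\ell_{xy}(x,x)=-1/(4q(x))$, where $q(x)=\sin x\,(1+2\cos x)$.
Hence
\begin{equation}\label{eq:taylor}
\ell(x+t,x+s)=x+\frac{t+s}2+\frac{(t-s)^2}{8q(x)}+O(|t|^3+|s|^3).
\end{equation}
The function $q$ vanishes at $0$ and $2\pi/3$ and is positive between them.
By the intermediate value theorem, there is $\beta\in(0,2\pi/3-2\theta)$ with $q(\beta+2\theta)=q(\beta)$.

Choose $m_1+m_2+m_3=m$ attaining $T(m,3)$.
For small $\epsilon>0$, let family $a$ consist of the cones
\[
r=w_a(\beta+2\theta+n\epsilon),\qquad v=w_a(\beta+n\epsilon+\epsilon^{5/2}),\qquad n=1,\dots,m_a .
\]
Lemma~\ref{l:cluster} applies to each family.
For cones in different families, the quadratic terms in~\eqref{eq:taylor} cancel, and
\[
\gamma_{ij}-\beta_{ij}=2\theta-\epsilon^{5/2}+O(\epsilon^3).
\]
Their intersection is nonempty by Lemma~\ref{l:pair}.
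It is acyclic, because $\beta_{ij}+\gamma_{ij}$ tends to $2\beta+2\theta\in(2\theta,2\pi-2\theta)$.

It remains to show that these intersections are pairwise disjoint.
Let $R\in O_i\cap O_j$, with $i,j$ in different families. Then
\[
\angle(Rr_j,v_j)\le\theta,\qquad\angle(Rr_j,v_i)\ge\gamma_{ij}-\theta=\beta_{ij}+\theta-O(\epsilon^{5/2}).
\]
Thus $\angle(Rr_j,v_j)$ tends to $\theta$, and the triangle inequality for $Rr_j,v_j,v_i$ is an equality up to $O(\epsilon^{5/2})$.
By the spherical law of cosines, the angle of this triangle at $v_j$ is $\pi-O(\epsilon^{5/4})$.

Suppose that $R$ lies in a further cone $O_l$ outside the family of $j$.
Then $v_i$ and $v_l$ subtend an angle $O(\epsilon^{5/4})$ at $v_j$.
If $i$ and $l$ are in different families, this angle instead tends to a vertex angle of a nondegenerate equilateral triangle.
If they are in the same family, they lie at least a constant times $\epsilon$ apart on a great circle whose distance from $v_j$ is bounded below.
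They then subtend at least a constant times $\epsilon$.
Both cases are contradictions for small $\epsilon$.
Lemma~\ref{l:exact}, applied to the unions of the three families, gives $N=1+\lfloor m^2/3\rfloor$.

\emph{Upper bounds.}
Fix a small $\eta<\min\{\eta_0,\theta\}$.
Choose finitely many centers $(\rho_l,\nu_l)$ such that every $(r,v)\in\Sph^2\times\Sph^2$ satisfies $\angle(r,\rho_l)+\angle(v,\nu_l)\le\eta$ for some $l$.
Assign each cone that meets $\partial F$ to one such center.
Let $Y_l$ be the union of the $m_l$ cones assigned to center $l$.
By Lemma~\ref{l:cluster}, the nonempty $Y_l$ satisfy the assumptions of Lemma~\ref{l:upper}.
Put
\[
d_{ll'}=\angle(\rho_l,\rho_{l'})-\angle(\nu_l,\nu_{l'}),\qquad\theta'=\theta-\eta .
\]
Each cone assigned to $l$ lies between the cones with data $(\rho_l,\nu_l)$ and half-angles $\theta\pm\eta$.
By Lemma~\ref{l:pair}, $Y_l\cap Y_{l'}$ is a union of at most $m_lm_{l'}$ connected sets.
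These sets are all empty if $|d_{ll'}|>2\theta+2\eta$, and they have a common point if $|d_{ll'}|\le2\theta'$.
Call the pair of centers \emph{marginal} in the remaining case. Then
\[
N\le O(1)+\sum_{\text{marginal pairs}}m_lm_{l'} .
\]
Tur\'an's theorem~\cite{turan} states that a graph on $m$ vertices with no clique of size $s+1$ has at most $T(m,s)$ edges.
If no $s+1$ centers are pairwise marginal, it gives $N\le T(m,s)+O(1)$.
We verify this condition with $s=2,3,11$ in cases (i), (ii), (iii), respectively.

Replacing $(\rho_l,\nu_l)$ by its negative reverses the sign of every $d_{ll'}$ involving $l$.
Exchanging the roles of $\rho$ and $\nu$ reverses all signs.

In case (i), take $\theta'>\pi/3$.
For three pairwise marginal centers, these operations make all three signs positive.
The triangle $\rho_1\rho_2\rho_3$ then has perimeter greater than $6\theta'>2\pi$, which is impossible.

In case (ii), take $\theta'>\theta_*$, and consider four pairwise marginal centers.
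First arrange that $d_{14},d_{24},d_{34}>0$.
Negating the fourth center and exchanging $\rho$ and $\nu$ preserves these three signs and reverses the other three.
After relabeling, we may thus assume that all signs are positive except possibly that of $d_{12}$.
If $d_{12}>0$, then $\rho_l^T\rho_{l'}<-1/3$ for all pairs, giving the contradiction $\|\sum_l\rho_l\|^2<0$.
If $d_{12}<0$, then $\angle(\nu_1,\nu_l)+\angle(\nu_2,\nu_l)\ge\angle(\nu_1,\nu_2)>2\theta'$ for $l=3,4$.
Adding the perimeters of $\rho_1\rho_3\rho_4$ and $\rho_2\rho_3\rho_4$ gives $4\pi>12\theta'+4\theta'$, contrary to $\theta'>\pi/4$.

In case (iii), suppose that twelve pairwise marginal centers exist for arbitrarily small $\eta$.
By compactness, there are twelve pairs $(\rho_l,\nu_l)$ with $|d_{ll'}|=2\theta$ for all $l\ne l'$.
The corresponding cones of half-angle $\theta$ have disjoint interiors, and each occupies the fraction $\sin^2(\theta/2)$ of $\SO$.
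This is impossible if $\theta>\pi/4$.

For $\theta\le\pi/4$, we use a Gram matrix argument of the kind familiar from equiangular lines.
Put $x_{ll'}=\rho_l^T\rho_{l'}$ and $y_{ll'}=\nu_l^T\nu_{l'}$.
With $\delta_{ll'}$ the Kronecker symbol, the condition $|d_{ll'}|=2\theta$ gives
\[
x_{ll'}^2+y_{ll'}^2=(1-\cos2\theta)^2\delta_{ll'}+2\cos2\theta\;x_{ll'}y_{ll'}+\sin^22\theta .
\]
The right side is a positive definite $12\times12$ matrix, since $x_{ll'}y_{ll'}$ is the Gram matrix of the vectors $\rho_l\otimes\nu_l$.
The left side is the Gram matrix of the pairs $(\rho_l\rho_l^T,\nu_l\nu_l^T)$.
These lie in the $11$-dimensional space of pairs of symmetric matrices with equal traces, which is a contradiction.
Finally, $T(m,11)\le5m^2/11$.\qed

\end{document}
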